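# Near-Optimality of Gauss-LP Quadrature Via Hardness of Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract** For a measure on a domain in $\mathbf R^d$, a linear program (LP) produces a quadrature with positive weights that is exact on the $n$ monomials of degree at most $m$ and has at most $n$ nodes. Ryu and Boyd, who proposed this extension of Gauss quadrature, left open how to choose the objective so as to minimize the number of nodes. Any choice comes within a factor $2^d$ of the minimum. We show that this guarantee is nearly the best that a polynomial-time method can have, unless P = NP. In every fixed dimension $d\ge2$ and for every $\gamma>0$, it is NP-hard to come within a factor $2^d-d-\gamma$ of the minimum when quadratures must be correct to a sufficiently small fixed relative accuracy. For exact quadratures we obtain the factor $(d+1)(1-d2^{-d})-\gamma$. The domain is any fixed compact set that is the closure of its interior. The input consists of the degree and a positive, piecewise constant density.

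**Keywords** Gauss quadrature · Linear programming · Truncated moment problem · Hardness of approximation

**Mathematics Subject Classification** 65D32 · 68Q17 · 90C34

## 1 Positive Quadrature

We begin with the problem and the node counts that are usually associated with it. Fix a compact set $\Omega\subset\mathbf R^d$ that is the closure of its interior. Let $q$ be a finite measure with $\mathbf{supp}\,q=\Omega$, and write $q(f)=\int f\,dq$. The test functions are the polynomials of total degree at most $m$. They form a space $\Pi_m$ of dimension $n=\binom{m+d}{d}$.

A *quadrature* is a measure $\mu=\sum_{j=1}^N w_j\delta_{x_j}$ with positive weights and, unless we say otherwise, nodes in $\Omega$. It is *$\varepsilon$-accurate* if

$$|\mu(f)-q(f)|\le\varepsilon\,q(|f|)\qquad\text{for all }f\in\Pi_m,$$

and *exact* if this holds with $\varepsilon=0$. This notion of relative error does not depend on a basis or on the affine coordinates. We write $N_\varepsilon(q)$ for the least number of nodes of an $\varepsilon$-accurate quadrature.

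Three numbers serve as benchmarks. Tchakaloff [17] showed that $n$ nodes always suffice. Since a node carries $d+1$ parameters, numerical methods aim for about $n/(d+1)$ nodes [19]. A classical argument [16] shows that at least $n/2^d$ nodes are needed. For $d=1$ the last two numbers agree, and Gauss quadrature, which is easy to compute [6], has the minimum number $\lceil n/2\rceil$ of nodes.

## 2 Few Nodes Via Linear Programming

Ryu and Boyd [13] choose a continuous *sensitivity function* $r$ and solve

$$\begin{array}{ll}\text{minimize}&\mu(r)\\ \text{subject to}&\mu(f)=q(f),\quad f\in\Pi_m,\\ &\mu\ge0,\end{array}\tag{1}$$

over measures on $\Omega$. There is always a solution with at most $n$ nodes, which they call a *Gauss-LP quadrature*. In one variable a natural choice of $r$ gives Gauss quadrature. In several variables the number of nodes depends on $r$, and they leave open how to choose $r$ to minimize it.

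Every exact quadrature solves (1) when $r$ is the distance to its set of nodes. The best $r$ therefore gives $N_0(q)$ nodes, and the question is whether such an $r$, or a nearly as good one, can be found efficiently.

To make this precise we take $q$ to be a *step measure*,

$$dq=\Big(c_0+\sum_j c_j1_{Q_j}\Big)dx\quad\text{on }\Omega,$$

where the $c_j$ are positive rational numbers and the $Q_j\subset\Omega$ are cubes with rational vertices. The input is this description of $q$, together with $m$ in unary. The dimension and the domain are fixed.

**Theorem 1** *For $0\le\varepsilon<1$ we have $2^{-d}n\le N_\varepsilon(q)\le n$. If $\Omega=[-1,1]^d$ and $q$ is a step measure, then an exact quadrature with at most $n$ nodes is found in polynomial time by solving (1) on a grid.*

Thus the LP is a $2^d$-approximation algorithm, whatever $r$ is. The theorem only collects known facts, and we include its short proof in the appendix.

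## 3 Limits of Polynomial-Time Methods

The LP makes no use of the freedom to choose $r$ well, so one might expect that its guarantee is easy to improve. Our main result says that there is very little room.

**Theorem 2** *Fix $d\ge2$, $\Omega$, and $\gamma>0$. There is an $\varepsilon_0>0$ such that it is NP-hard to distinguish between inputs $(m,q)$, with $q$ a step measure, of the following two kinds.*

*(Y) We have*

$$N_0(q)\le\Big(\frac1{d+1}+\gamma\Big)n\qquad\text{and}\qquad N_\varepsilon(q)\le(2^{-d}+\gamma)\,n\quad\text{for }\varepsilon=2^{-n}.$$

*(N) Every $\varepsilon_0$-accurate quadrature, even one with nodes outside $\Omega$, has at least $(1-d2^{-d}-\gamma)\,n$ nodes.*

In case (Y) there is an exact quadrature that nearly meets the parameter count. There is also one, accurate to $n$ bits, that nearly meets the lower bound of Theorem 1. In case (N) even a fixed error is not enough to get below $(1-d2^{-d}-\gamma)n$ nodes. Taking ratios, with a smaller $\gamma$, gives the following.

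**Corollary 1** *Fix $d\ge2$, $\Omega$, and $\gamma>0$. For every sufficiently small fixed $\varepsilon>0$, it is NP-hard to approximate $N_\varepsilon(q)$ for step measures within a factor $2^d-d-\gamma$. It is NP-hard to approximate $N_0(q)$ within a factor $(d+1)(1-d2^{-d})-\gamma$.*

On the cube, and unless P = NP, the best ratio that can be guaranteed in polynomial time at every fixed accuracy therefore lies between $2^d-d$ and $2^d$.

Theorem 2 also answers the question about $r$ in the worst case. Consider any polynomial-time procedure that selects $r$, solves (1), perhaps refines the result, and always returns an $\varepsilon_0$-accurate quadrature. Unless P = NP, it returns at least $(1-d2^{-d}-\gamma)n$ nodes on some inputs for which a better $r$ gives at most $(1/(d+1)+\gamma)n$.

The closest earlier work concerns existence. Riener and Schweighofer [12] used the LP to show that, in the plane and in odd degree, about $3n/4$ nodes suffice if they may lie anywhere in $\mathbf R^2$. Di Dio and Kummer [4] constructed measures that need about $(1-d2^{-d})n$ nodes. They confine the nodes to a real complete intersection by a sum of squares and then compute a Hilbert function. We use this idea, and it is the source of the constant in (N).

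Hardness is known for several related problems: the LP (1) itself [13, §4], sparse solutions of linear systems [11], shortest convex combinations [2], decompositions in correlation polyhedra [3], and symmetric tensor rank [15]. In all of these the ambient dimension or the number of variables is part of the input. We know of no earlier inapproximability result for quadrature in a fixed dimension.

## 4 Method of Proof

We reduce from vertex cover in hypergraphs [5]. This section is only an outline; the proof is in Appendix 3.

We first make the moment equations local. We cut the set of exponents into boxes of constant size and give each box its own range of magnitudes of the variables. Up to a tiny error, a node in this range affects only the moments whose exponents lie in the box. Neighboring boxes interact through the exponents that they share. This is the toric degeneration familiar from Viro's patchworking [18].

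The large boxes hold *switches*. A switch that is off has about $2^{-d}$ nodes per exponent. A switch that is on has many more nodes, but it uses one unit less of the moment at its lower corner. There is no cheap way to obtain even part of this saving. A sum of squares confines the nodes to a finite set, and every linear dependence in that set involves about $1-d2^{-d}$ points per exponent.

The thin boxes between the switches hold a network of very heavy nodes. Moving these nodes slightly carries moments from one place to another. Each vertex of the hypergraph owns a group of switches, and turning on the whole group delivers one unit to each edge through that vertex. Each edge is given a deficit of one unit. Quadratures with few nodes then correspond to small vertex covers.

## 5 Examples

Table 1 lists the constants for several dimensions, with $\gamma$ omitted.

**Table 1** Guarantee of the LP and thresholds for hardness

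| $d$ | 2 | 3 | 4 | 10 |
|---|---|---|---|---|
| Ratio guaranteed by the LP | 4 | 8 | 16 | 1024 |
| Hard below this ratio, small $\varepsilon>0$ | 2 | 5 | 12 | 1014 |
| Hard below this ratio, $\varepsilon=0$ | 1.5 | 2.5 | 3.75 | 10.89 |
| Nodes per test function in case (N) | 0.5 | 0.625 | 0.75 | 0.99 |

In the plane, it is hard to use substantially fewer than $n/2$ nodes even when about $n/3$ nodes give an exact quadrature and about $n/4$ give one that is accurate to $n$ bits. In ten dimensions, it is hard to save one percent of the $n$ nodes even when about a thousandth of them would give that accuracy.

## 6 Conclusion and Extensions

In one variable the LP finds a minimal quadrature. In several variables it need not, but in the sense of Corollary 1 no polynomial-time method has a much better guarantee, unless P = NP.

The result is about the worst case. Our densities vary over many orders of magnitude and our degrees are large, so the theorem says nothing about Lebesgue measure on a fixed domain. It does show that an efficient method with a substantially better guarantee must assume more about $q$ than that it has a positive density.

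We leave three questions open. The first is the exact threshold between $2^d-d$ and $2^d$. The second is whether the larger hardness ratio also holds for exact quadratures. The third is the case of signed weights, to which our lower bound does not apply.

## Appendix 1: Notation

We write $\mathcal P(D)$ for the real polynomials of degree at most $D$ in *each* variable, and $\|f\|$ for the largest absolute value of a coefficient of $f$. A polynomial is *singular* at a point if it vanishes there together with its gradient. A finite set is *independent* on a space of polynomials if its point evaluations are linearly independent there.

Throughout, $k$ is a large integer that depends only on $d$ and $\gamma$, and

$$K=k+6,\qquad L=2K+4.$$

The factor implied by $O(\cdot)$ depends only on $d$. A *constant* may also depend on $k$, $\gamma$, and $\Omega$, but not on the input. The notation $O^*(\cdot)$ hides a constant times a fixed power of $n$, and $o(1)$ refers to $n\to\infty$.

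## Appendix 2: Miscellaneous Theorems

**Theorem 3** ([5]) *For every $\kappa>0$ there is an $R$ such that, for hypergraphs with $s$ vertices and edges of size at most $R$, it is NP-hard to distinguish those having a vertex cover of size at most $\kappa s$ from those in which every vertex cover has size at least $(1-\kappa)s$.*

We may assume that there are no isolated vertices. If there are more than $\kappa s$ of them, the second case is excluded; otherwise deleting them changes $\kappa$ only slightly.

**Theorem 4** ([9, Theorem 2.1]) *Let $D\ge3$. For all tuples of $\lceil(D+1)^d/(d+1)\rceil$ points outside a proper algebraic subset, no nonzero polynomial in $\mathcal P(D)$ is singular at all of the points.*

**Theorem 5** *Let $P_1,\dots,P_d\in\mathcal P(K)$, where $K\ge1$ is arbitrary. Suppose that their common zeros in $(\mathbf{CP}^1)^d$ are simple and have finite coordinates. Let $G$ be the set of these zeros and $J=\det(\partial P_i/\partial x_l)$.*

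*(a) We have $\sum_{z\in G}u(z)/J(z)=0$ for all $u\in\mathcal P(dK-2)$.*

*(b) The evaluations at $G$ have rank $\sum_{i=0}^d(-1)^i\binom di(D+1-iK)_+^d$ on $\mathcal P(D)$.*

*(c) Given $D$, for $(P_1,\dots,P_d)$ outside a proper algebraic subset, all subsets of $G$ of the same size have the same rank on $\mathcal P(D)$, and no two points of $G$ agree in any coordinate.*

Part (a) is the global residue theorem [7, Ch. 5]. Part (b) is the Hilbert function of a reduced complete intersection in the Segre ring, which is Cohen–Macaulay [8]. Part (c) is the uniform position principle [1, Ch. III, §1]: the monodromy group of $G$ is the full symmetric group, so an algebraic condition holds for all ordered subsets of a given size or for none.

## Appendix 3: Proof of Main Results

### Appendix 3.1: Proof of Theorem 1

*Proof* The upper bound is Tchakaloff's theorem. Let $j=\lfloor m/2\rfloor$. If $\mu$ has fewer than $\dim\Pi_j$ nodes, then some nonzero $p\in\Pi_j$ vanishes at all of them, and $f=p^2$ shows that $\mu$ is not $\varepsilon$-accurate. The lower bound follows from

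$$\frac n{\dim\Pi_j}=\prod_{i=1}^d\frac{m+i}{j+i}\le2^d.$$

For the last claim, let $f$ be a univariate polynomial of degree at most $m$, with $\max_{[0,1]}|f|=1$, that is nonnegative on the grid of spacing $1/(4m^4)$. Markov's inequality gives $|f'|\le2m^2$, so $f\ge-1/(4m^2)$ on $[0,1]$. Hence $\max f=1$, the positive part of $f$ has integral at least $1/(4m^2)$, and $\int_0^1f\ge0$. By Farkas' lemma the grid supports an exact quadrature for Lebesgue measure.

Taking products, we see that (1) remains feasible on the union of such grids in $\Omega$ and in the cubes $Q_j$. This is a rational LP of polynomial size for, say, any fixed polynomial $r$ with rational coefficients. A basic optimal solution has at most $n$ nodes and can be computed in polynomial time [14]. □

### Appendix 3.2: The Switch

In the next lemma $\beta$ is the off state and $\beta'$ is the on state. The points of $H$ will carry heavy nodes.

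**Lemma 1** *For $d\ge2$ and large $k$ there are finite sets $S,H,Z_1,Z_2\subset\mathbf R^d$, finitely supported positive measures $\beta,\beta'$ with $\mathbf{supp}\,\beta=S$, a polynomial $F\in\mathcal P(12)$, a subspace $U\subset\mathcal P(L)$, and an integer $h$ with the following properties.*

*(a) We have $|H|=O(k^{d-1})$, $|\mathbf{supp}\,\beta'|=O(k^d)$, and, up to errors $O(k^{d-1})$,*

$$h=(2^d-d)k^d,\qquad|S\cup Z_1|=k^d,\qquad|S\cup Z_1\cup Z_2|=\frac{(2k)^d}{d+1}.$$

*(b) On $\mathcal P(L)$, the functional $\beta-\beta'-\delta_0$ is a linear combination of values and first derivatives at $H$.*

*(c) The polynomial $F$ vanishes on $H$, $F(0)=1$, and $F=1$ if $d\ge3$. The elements of $U$ are singular on $H$, and all their exponents lie between $1$ and $L-1$.*

*(d) For each $\theta>0$ there is a $\delta>0$ such that every positive measure $\nu$ supported on fewer than $h$ points of $\mathbf R^d$, with $|\nu(g)-\beta(g)|\le\delta\|g\|$ for all $g\in U$, satisfies $\nu(F^2)\ge\beta(F^2)-\theta$.*

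*(e) No nonzero nonnegative polynomial in $\mathcal P(L)$ vanishes on $Z_1$. No nonzero polynomial in $\mathcal P(L)$ is singular on $Z_2$, and the points of $Z_2$ have no zero coordinate.*

*Proof* We will construct $P_1,\dots,P_d\in\mathcal P(K)$ as in Theorem 5 whose zero set $G$ is real, together with $F$ and disjoint sets $S,H\subset G\setminus\{0\}$. Let $G^\circ$ be the set of points of $G$ at which $x_1\cdots x_dF\ne0$. Put $D=2K-26$ if $d=2$, and $D=2K-2$ if $d\ge3$. We will have $0\in G$, $S\subset G^\circ$, and the following two facts.

(i) Some linear combination of values at $G$ and first derivatives at $H$ vanishes on $\mathcal P(L)$, and its coefficient $\rho_z$ is positive for every $z\in G\setminus(S\cup H)$.

(ii) Any $h$ points of $G^\circ$ are independent on $\mathcal P(D)$.

A nonnegative polynomial in $\mathcal P(L)$ that vanishes on a product grid with $L/2+1$ points per side is zero, as one sees by treating one variable at a time. This will give $Z_1$.

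*The case $d=2$.* Let $A_0$ and $A_1$ be the even and the odd integers in $[0,2k-1]$. Let $A_0'$ and $A_1'$ be disjoint sets of six larger integers each. For $i=0,1$, let $a_i$ be the monic polynomial of degree $K$ with zero set $\bar A_i=A_i\cup A_i'$. Take $P_1=a_0(x_1)a_0(x_2)$ and $P_2=a_1(x_1)a_1(x_2)$, so that

$$G=(\bar A_0\times\bar A_1)\cup(\bar A_1\times\bar A_0).$$

Let $S=A_1\times A_0$, and let $H$ consist of the points of $G$ with a coordinate in $A_0'\cup A_1'$. Let $F$ be a multiple of $\prod_{y\in A_0'\cup A_1'}(x_1-y)(x_2-y)$. The point $(0,1)$ plays the role of the origin: we normalize $F$ to be $1$ there and translate at the end.

The polynomial $p(x)=a_0(x)a_1(x)\prod_{y\in A_1'}(x-y)$ has degree $L+2$. For univariate $f$, let $R_i(f)$ be the sum of the residues of $f/p$ at $\bar A_i$. Then $R_0+R_1=0$ in degree at most $L$, so

$$R_1\otimes R_0-R_0\otimes R_1=0\quad\text{on }\mathcal P(L).$$

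This functional involves only values at $G$ and first derivatives at $H$. Its coefficient at a point of $A_0\times A_1$ is $-1/(p'(x_1)p'(x_2))$. This is positive because $p'$ alternates in sign on $0,1,\dots,2k-1$. We have proved (i).

For (ii), let $w\ne0$ be a weight function on $G^\circ$ that annihilates $\mathcal P(D)$, where $D=2k-14$. Extend it by zero to $A\times A$, where $A=A_0\cup A_1$, and let $\pi(x)=\prod_{y\in A}(x-y)$. The weight functions on $A$ that annihilate degree $D$ are those of the form $u/\pi'$ with $\deg u\le12$. Therefore

$$w(x)\,\pi'(x_1)\pi'(x_2)=u(x)+v(x),$$

where $u$ is a polynomial of degree at most $12$ in $x_1$ for each $x_2\in A$, and $v$ is such a polynomial in $x_2$ for each $x_1\in A$.

On $A_i\times A_i$ we have $u=-v$, so both agree there with some $T_i\in\mathcal P(12)$. Since $k>12$, it follows that $u=T_i$ whenever $x_2\in A_i$, and $v=-T_i$ whenever $x_1\in A_i$. Thus $u+v=\pm(T_1-T_0)$ on the $2k^2$ points of $(A_0\times A_1)\cup(A_1\times A_0)$. A nonzero element of $\mathcal P(12)$ has at most $48k$ zeros on $A\times A$. Hence (ii) holds with $h=2k^2-48k-1$.

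Let $Z_1\supset S$ be a grid with $L/2+1$ points per side that avoids the translated axes. A polynomial in $\mathcal P(L)$ that is singular on $Z_1$ vanishes on all the grid lines, and its quotient by their equations lies in $\mathcal P(L/2-1)$. By Theorem 4 we obtain $Z_2$ by adding $\lceil L^2/12\rceil$ general points to $Z_1$.

*The case $d\ge3$.* Here $H=\emptyset$ and $F=1$. For a small $\zeta>0$ put

$$\chi_0(x)=\sum_{i=1}^k\frac1{i-x},\qquad\chi(x)=\chi_0(x)+\zeta\sum_{i=k+1}^K\frac1{i-x},$$

with denominators $\phi_0=\prod_{i\le k}(i-x)$ and $\phi=\prod_{i\le K}(i-x)$. For $y>0$ the equation $\chi=y$ has $K$ real solutions, at which $\chi'>0$. As $\zeta\to0$, six of them tend to $k+1,\dots,K$. The other $k$, which we call *regular*, tend to the solutions of $\chi_0=y$ and are less than $k$.

With $e_i$ the elementary symmetric polynomials, let

$$P_i=\big(e_i(\chi(x_1),\dots,\chi(x_d))-e_i(1,\dots,d)\big)\prod_l\phi(x_l).$$

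The common zeros are the $d!K^d$ points at which $(\chi(x_l))_l$ is a permutation of $(1,\dots,d)$. At these points

$$J=J_0\big((\chi(x_l))_l\big)\prod_l\chi'(x_l)\phi(x_l)^d\ne0,$$

where $J_0=\det(\partial e_i/\partial y_l)$ is the Vandermonde determinant up to sign.

We first apply Theorem 5, with $K=1$, to the set of permutations itself. The rank on $\mathcal P(d-2)$ is

$$\sum_{i=0}^{d-1}(-1)^i\binom di(d-1-i)^d=d!-1,$$

and the one dependence has coefficients $1/J_0$. So there is a $u\in\mathcal P(d-2)$ such that $u/J_0$ equals $1-d!$ at the identity and $1$ at every other permutation. Put

$$E(x)=u\big((\chi_0(x_l))_l\big)\prod_l\phi_0(x_l)^{d-2},\qquad\rho_z=E(z)/J(z).$$

We have $E\in\mathcal P((d-2)k)$ and $L+(d-2)k\le dK-2$. By Theorem 5(a), $\rho$ annihilates $\mathcal P(L)$.

At a regular value $\phi/\phi_0>0$, so $\phi_0^{d-2}/\phi^d>0$. For small $\zeta$, therefore, $\rho_z>0$ at every point with regular coordinates, except on the set $S_0$ of such points lying over the identity. The set $S_0$ is a grid with $k$ points per side. Let $S$ consist of $S_0$ and the $O(k^{d-1})$ points of $G$ with an irregular coordinate. Then (i) holds. Extend $S_0$ to a grid $Z_1$ with $L/2+1$ points per side.

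Now perturb the $P_i$ slightly, keeping $E$ fixed and letting the points of $G$ move. They remain real and simple, and (i) persists. By compactness, so does the property of $Z_1$. The grid $S_0$ is independent on $\mathcal P(K)$, so every small displacement of $S_0$ results from a small change of the $P_i$. We can therefore choose the perturbation so that Theorem 5(c) applies and $S_0$ extends to a tuple $Z_2$ as in Theorem 4 for $\mathcal P(L)$.

Translate a point of $G\setminus S$ to the origin. By Theorem 5(c), $G^\circ=G\setminus\{0\}$, and the added points of $Z_2$ can also be chosen off the coordinate hyperplanes. Parts (b) and (c) of Theorem 5 give (ii) with $h=(2K-1)^d-d(K-1)^d$.

*Both cases.* Normalize $\rho_0=1$. Put

$$\lambda=(x_1\cdots x_d)^2\sum_iP_i^2,\qquad\psi=(x_1\cdots x_d)^4F^2,$$

and let $U$ be spanned by $\lambda$ and $\psi\mathcal P(D)$. All exponents lie between $2$ and $2K+2$, so (c) holds.

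Let $T\subset G^\circ$ satisfy $|T|<h$ and $S\not\subset T$. By (ii), the weight vectors on $S$ whose functional on $\psi\mathcal P(D)$ lies in the span of the evaluations at $T$ form a proper subspace. Choose $\beta$ outside these finitely many subspaces, with $\beta_z>|\rho_z|$ on $S$. Let $\beta'$ be the restriction of $\beta+\rho$ to $G\setminus(H\cup\{0\})$. This gives (a), (b), and (e).

It remains to prove (d). Below, $C$ denotes constants. Take small disjoint balls around the points of $G^\circ$, on which $\psi$ is bounded away from zero. In the ball around $z$ we have $|x-z|^2\le C\lambda(x)$.

Outside the balls, $|g|\le C\|g\|\lambda$ for $g=\psi p\in\psi\mathcal P(D)$. Indeed, $g/\lambda$ is the ratio of $(x_1\cdots x_dF)^2p\in\mathcal P(2K)$ to $\sum P_i^2$. This ratio is continuous on $(\mathbf{RP}^1)^d\setminus G$. It is bounded near $G\setminus G^\circ$, where the numerator vanishes to second order and the zeros of the $P_i$ are simple.

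Let $\nu$ be as in (d), with $\delta\le1$, and let $w_z$ be its mass in the ball around $z$. Since $\beta(\lambda)=0$, we have $\nu(\lambda)\le C\delta$. Since $\nu(\psi)\le C$, the $w_z$ are bounded. The Cauchy–Schwarz inequality now gives

$$\Big|\sum_{z\in G^\circ}(w_z-\beta_z)g(z)\Big|\le C\sqrt\delta\,\|g\|,\qquad g\in\psi\mathcal P(D).$$

The set $T=\{z:w_z>0\}$ has fewer than $h$ points. For small $\delta$, the choice of $\beta$ forces $S\subset T$. Then (ii) gives $|w_z-\beta_z|\le C\sqrt\delta$. Since $F^2\ge0$, we conclude that $\nu(F^2)\ge\beta(F^2)-C\sqrt\delta$. □

The conditions in Lemma 1 are semialgebraic. We may therefore take all its data, and the other constant data below, to be real algebraic numbers. They can then be computed to any number of bits in polynomial time.

### Appendix 3.3: Localizing the Moments

Divide $[0,\infty)$ into consecutive intervals $I_0,I_1,\dots$ by repeating the following pattern: $c$ intervals of length $2$, then one of length $L$. Here $c$ is an absolute constant fixed in Appendix 3.4, and the period is $\Lambda=L+2c$.

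A *box* $B$ is the set of integer points in a product of $d$ such intervals. Its lower corner is denoted by $a(B)$, and it is *big* if all its sides have length $L$. We use the boxes that meet $\Delta=\{\alpha:|\alpha|\le m\}$, and write $\Gamma$ for their union. There are $(1+o(1))n/\Lambda^d$ big boxes. Let $\Delta'=\{\alpha:|\alpha|\le m-dL\}$.

For $f\in\mathbf R^\Gamma$ define

$$f_B(x)=\sum_{\alpha\in B}f_\alpha x^{\alpha-a(B)}.$$

We call $f$ *nonnegative* if every $f_B$ is nonnegative on $\mathbf R^d$. An *atom* is a pair $(B,x)$ with $x\in\mathbf R^d$, and the value of $f$ there is $f_B(x)$. A *model measure* is a finite positive combination of atoms.

To connect this model with ordinary polynomials, let

$$\eta=2^{-n},\qquad t=\eta^{20}.$$

Let $\omega$ be the continuous function with $\omega(0)=0$ and slope $j$ on $I_j$. Put

$$p_\alpha(X)=\prod_lt^{\omega(\alpha_l)}X_l^{\alpha_l},\qquad\hat f=\sum_\alpha f_\alpha p_\alpha .$$

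The vectors $f$ supported on $\Delta$ give exactly the polynomials $\hat f\in\Pi_m$.

To *realize* an atom $(B,x)$ of weight $w$, where $B=\prod_l I_{j_l}$, we first replace each coordinate of modulus less than $t^{1/2}$ by $t^{1/2}$. We then place a node at $X=(t^{-j_l}x_l)_l$ with weight $w/p_{a(B)}(X)$. This weight is positive because the corners of boxes have even coordinates.

**Lemma 2** *(a) If $x$ stays in a fixed bounded set, then*

$$\hat f(X)/p_{a(B)}(X)=f_B(x)+O^*(t^{1/2})\|f\|.$$

*On a fixed compact set that avoids the coordinate hyperplanes, the same error bound holds for the first two derivatives in $x$.*

*(b) Let $\mathbf v$ be the indicator vector of the corners of boxes that lie in $\Delta$. For every quadrature $\mu$ on $\mathbf R^d$ there is a model measure $\nu$, with no more atoms than $\mu$ has nodes, such that*

$$|\mu(\hat f)-\nu(f)|\le nt^{1/2}\|f\|\,\mu(\hat{\mathbf v})\qquad\text{for all }f\text{ supported on }\Delta'.$$

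*Proof* Write $X_l=t^{-j_l}x_l$ and $a=a(B)$. Then

$$p_\alpha(X)/p_a(X)=\prod_lx_l^{\alpha_l-a_l}\,t^{\sigma_l},$$

where $\sigma_l=0$ if $\alpha_l\in I_{j_l}$, and $\sigma_l\ge\operatorname{dist}(\alpha_l,I_{j_l})$ otherwise. Part (a) follows, since $|x_l|\ge t^{1/2}$ after the replacement.

For (b), consider a node $X$ of weight $w$. Choose $j_l\ge0$ so that $|x_l|\le t^{-1/2}$, and also $|x_l|\ge t^{1/2}$ if $j_l>0$. Give the atom $(B,x)$ the weight $wp_a(X)$, omitting it if $B$ does not meet $\Delta$. It reproduces $wp_\alpha(X)$ exactly for $\alpha\in B$.

As a function of $\alpha_l$, the number $t^{\omega(\alpha_l)}|X_l|^{\alpha_l}$ grows by a factor at least $t^{-1/2}$ at each step below $I_{j_l}$. It is monotone on $I_{j_l}$, and it shrinks by at least that factor at each step above. Hence, for $\alpha\in\Delta'\setminus B$, there is a corner $\alpha'$ with $\alpha'_l\le\alpha_l+L$ for all $l$ and $|p_\alpha(X)|\le t^{1/2}p_{\alpha'}(X)$. This corner lies in $\Delta$, so $p_{\alpha'}\le\hat{\mathbf v}$. Summing over $\alpha$ and over the nodes proves (b). □

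### Appendix 3.4: The Network

Let $(V,\mathcal E)$ be a hypergraph as in Theorem 3, with $s=|V|$. Take $m\ge(s+|\mathcal E|)^5$, and larger than a suitable constant.

A *plane* is obtained by fixing the coordinates $\alpha_3,\dots,\alpha_d$ at left endpoints of intervals of length $L$. If $d=2$ there is a single plane. The boxes cut each plane into rectangles, and each big box meets exactly one plane, which contains its lower corner.

An atom *on* a side or a rectangle means an atom of the box with the same lower corner, whose remaining coordinates are zero. We will designate some atoms as *heavy*. Requiring $f$ to be singular at them forces linear equations among its coefficients.

*Links.* A link is a side of length $\ell\in\{2,L\}$ with $\ell/2$ heavy atoms on it, at distinct points whose product is $1$. A polynomial of degree at most $\ell$ that is singular at these points is a multiple of a square whose first and last coefficients are $1$. Thus a link forces equal coefficients at its two ends, and every nonnegative common value is attained by a nonnegative polynomial. A *wire* is a tree of links.

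*Adders.* On a square of side $2$ we put heavy atoms at the two common zeros of

$$u_1=1+x_2+x_1x_2,\qquad u_2=x_1+x_2-x_1x_2.$$

These are $(-1\pm\sqrt2,\mp1/\sqrt2)$. They differ in both coordinates, so the biquadratic polynomials singular at both form a space of dimension three. It consists of the polynomials

$$y_1u_1^2+y_2u_2^2+2y_3u_1u_2.$$

The coefficients at the lower corners are $y_1$ and $y_2$, and those at the upper corners are $y_1+y_2\pm2y_3$. We join the upper corners by a wire. This forces $y_3=0$, and the wire carries the value $y_1+y_2$. The polynomial is nonnegative whenever $y_1,y_2\ge0$.

*Crossings.* Wires carrying $y_1$ and $y_2$ can cross by means of three adders, as in the standard planar crossover [10]. The first forms $y=y_1+y_2$. The second, on the side of $y_1$, imposes $y=y_1+y_2'$. The third, on the side of $y_2$, imposes $y=y_1'+y_2$. Then $y_2'=y_2$ and $y_1'=y_1$ leave in the opposite order, and all values are nonnegative if $y_1$ and $y_2$ are.

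*Layout.* In each plane consider the big boxes contained in $\{|\alpha|\le m-2dL\}$. They form a triangular array, and we use the plane only if this array has side at least $\sqrt m$. To the lower left of each of these boxes is a block of $c\times c$ small squares. Adjacent blocks can be joined by a link of length $L$ along the middle of the channel between the big boxes.

We reserve the first $s$ columns of blocks as *lanes*, one for each vertex, and the first $|\mathcal E|$ rows for the edges. The big boxes outside these rows and columns are the *switches*. In each switch we declare the points of $H$ heavy, and we call its lower corner its *port*. We divide the rows of switches into $s$ groups of nearly equal total size, one *owned* by each vertex.

Along each row of switches, a chain of adders sums the coefficients at the ports. The sum is carried to the lane of the owner and added in. The row of an edge $e$ holds a wire that starts at a grid point $\alpha_e$. Where it meets the lane of a vertex $v\in e$, its value is subtracted from the lane by an adder. At the last such meeting it is simply joined to the lane. All other meetings of wires are crossings. Writing $\alpha_i$ for the port of switch $i$, the network forces

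$$\sum_{i\text{ owned by }v}f_{\alpha_i}=\sum_{e\ni v}f_{\alpha_e},\qquad v\in V,\tag{2}$$

in each plane that is used. Conversely, nonnegative values satisfying (2) extend to nonnegative values on all wires.

Each block holds a bounded number of adders and wires, so an absolute constant $c$ leaves enough room for the following spacing. The four links at an adder square leave it like a pinwheel, and the link at a port leaves to the left. Otherwise, wires stay several steps away from each other and from the switches, except where they are joined.

Let $\mathcal N$ be the union of the links, the adder squares and, if $d=2$, the left and lower sides of the switches. With this spacing, any rectangle other than an adder square or (for $d=2$) a switch meets $\mathcal N$ in nothing, a corner, a side, or two adjacent sides.

In an array of side $M\ge\sqrt m$, the lanes, the edge rows, and the rounding of the groups affect $O((s+|\mathcal E|)M)=o(M^2/s)$ big boxes. The unused planes and the boundary of $\Delta$ account for $O(m^{d-1})$ big boxes. Thus all but a fraction $o(1)$ of the big boxes are switches, and in each plane that is used, each vertex owns a fraction $(1+o(1))/s$ of them.

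**Lemma 3** *Fix a plane that is used.*

*(a) The difference of the two sides of (2), as a functional of $f$, is a linear combination of values and first derivatives at heavy atoms, with coefficients $O^*(1)$.*

*(b) Let $e\in\mathcal E$, and choose for each $v\in e$ one switch that it owns in this plane. There is a nonnegative $f$, supported on $\Delta'$ and with $\|f\|$ bounded by a constant, that vanishes at all heavy atoms. It has $f_B=F^2$ on the chosen switches and $f_B=0$ on all other switches. Moreover $f_{\alpha_e}=1$, and $f$ is zero at the corresponding points of all other edges and planes.*

*Proof* Each equation of a link or an adder holds for all polynomials that are singular at its heavy atoms. It is therefore a combination of values and derivatives there, with constant coefficients. Equation (2) is a signed sum of these equations, which proves (a).

For (b), assign the value $1$ to $\alpha_e$ and to the chosen ports, and $0$ to the other edges and ports. This satisfies (2), and every wire receives the value $0$, $1$, or $2$. Put the corresponding nonnegative polynomials on the links and adder squares. Put $F^2$ on the chosen switches, and zero on all other sides of rectangles.

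We must fill in the remaining rectangles. If a rectangle meets $\mathcal N$ in at most one side, zero interior coefficients will do. Otherwise it has two adjacent sides with prescribed nonnegative polynomials. After a reflection of the exponents we can write these as $|u(x_1)|^2$ and $|v(x_2)|^2$, where $u$ and $v$ are complex polynomials of at most half the side lengths in degree, and $u(0)=v(0)$. Then

$$|u(x_1)+v(x_2)-u(0)|^2$$

is nonnegative and has the required coefficients on all four sides.

Finally, set $f=0$ off the plane. Each $f_B$ is zero or an even monomial times the polynomial of one rectangle, so $f$ is nonnegative. If $d\ge3$, a switch meets the support of $f$ at most in its port, which agrees with $F=1$. □

### Appendix 3.5: Proof of Theorem 2

*Proof* We choose $k$ large and $\kappa$ small in terms of $d$ and $\gamma$, and reduce from the problem in Theorem 3.

*The measure.* Let $W=\eta^{-5}$ and define

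$$b(f)=W\sum_{(B,x)\text{ heavy}}f_B(x)+\sum_{B\text{ switch}}\beta(f_B)-\sum f_{\alpha_e},$$

where the last sum runs over all edges and all planes that are used.

For a vertex cover $C$ we construct a model measure $\nu_C$. We put $\beta'$ in the switches owned by vertices of $C$, and $\beta$ in the others. We put the weight $|e\cap C|-1\ge0$ on the atom that evaluates $f_{\alpha_e}$, and the weight $W$ on each heavy atom. The difference between $b$ and this measure is the sum, over the planes and over $v\in C$, of

$$\sum_{B\text{ owned by }v}(\beta-\beta'-\delta_0)(f_B)+\Big(\sum_{i\text{ owned by }v}f_{\alpha_i}-\sum_{e\ni v}f_{\alpha_e}\Big).$$

By Lemmas 1(b) and 3(a), it has the form $\sum\big(\tau f_B(x)+\xi\cdot\nabla f_B(x)\big)$. The sum is over the heavy atoms, and $\tau,\xi=O^*(1)$. We now give each heavy atom the weight $W+\tau$ and move it to $x+\xi/W$. Taylor's formula shows that the resulting measure satisfies

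$$\nu_C(f)=b(f)+O^*(\eta^5)\|f\|.\tag{3}$$

Next we add some light atoms. For $j=1,2$, let $\pi_j$ be the counting measure on the set $Z_j$ in every switch. In every other box $B$, let it be the counting measure on a fixed product grid of $|B|$ points with nonzero coordinates, which determines $f_B$.

By Lemma 1(e), the counting measure on $Z_1$ lies in the interior of the cone generated by the evaluations on $\mathcal P(L)$. It stays in that cone after we subtract a small multiple of the counting measure on a grid that determines the polynomial. So there is a model measure $\pi_1'$ that defines the same functional as $\pi_1$ and satisfies $\pi_1'(|f|)\ge c_1\|f\|$ for a constant $c_1>0$. Here $|f|$ denotes the function $|f_B(x)|$ on atoms. Let

$$\nu^*=\nu_V+\eta\pi_1'+\eta^3\pi_2.$$

After a rational translation and dilation, we may assume that $\Omega$ contains the cube $[-t^{-m-1},t^{-m-1}]^d$. We realize $\nu^*$ and spread each node uniformly over a tiny rational cube with rational mass. We then add a tiny multiple of Lebesgue measure on $\Omega$. This gives the step measure $q$.

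The total weight of $\nu^*$ is $O^*(W)$, and $Wt^{1/2}=\eta^5$. All nodes, weights, and derivatives of the $p_\alpha$ on $\Omega$ are bounded by $2^{\mathrm{poly}(n)}$. By Lemma 2(a), polynomially many bits therefore suffice to ensure

$$q(\hat f)=\nu^*(f)+O^*(\eta^5)\|f\|,\qquad q(|\hat f|)=\nu^*(|f|)+O^*(\eta^5)\|f\|\tag{4}$$

for all $f\in\mathbf R^\Gamma$. The construction uses only the trivial cover $V$, and it takes polynomial time.

*A small cover gives (Y).* Suppose that $C$ is a cover with $|C|\le\kappa s$. Let $\mu$ realize $\nu_C+\eta\pi_1$. By (3), (4), and Lemma 2(a),

$$|\mu(\hat f)-q(\hat f)|=O^*(\eta^3)\|f\|,\qquad q(|\hat f|)\ge\tfrac12c_1\eta\|f\|.$$

So $\mu$ is $\eta$-accurate for large $n$.

We count the nodes per big box. The boxes that are not big contribute

$$(L+1+3c)^d-(L+1)^d=O(k^{d-1}),$$

and the network contributes $O(k)$. A switch contributes $k^d+O(k^{d-1})$. A fraction at most $\kappa+o(1)$ of the switches are on, and each of these contributes $O(k^d)$ more. The big boxes that are not switches are negligible. Since $\Lambda=2k+O(1)$, the total is at most

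$$\big(2^{-d}+O(1/k)+O(\kappa)+o(1)\big)n\le(2^{-d}+\gamma)n.$$

For the exact quadrature we realize $\nu_C+\eta\pi_1+\eta^3\pi_2$ instead. By the same count it has at most $(1/(d+1)+\gamma)n$ nodes, and its error is $O^*(\eta^5)\|f\|$. Each atom $z$ of $\pi_2$ has total weight $w_z\ge\eta^3$ in this measure. We change its weight to $w_z+\tau_z$ and its position to $z+\xi_z/w_z$. Let $\Psi(\tau,\xi)$ be the functional on $\mathbf R^\Gamma$ defined by the realized measure.

By Lemma 2(a), the derivative of $\Psi$ at zero differs by $O^*(t^{1/2})$ from the map that sends $(\tau,\xi)$ to

$$f\mapsto\sum_z\big(\tau_zf_B(z)+\xi_z\cdot\nabla f_B(z)\big).$$

By Lemma 1(e) and the choice of the other grids, the atoms in each box $B$ yield every functional of $f_B$, with a right inverse of constant norm. The boxes cover $\Gamma$, so $D\Psi(0)$ has a right inverse $M$ of norm $O^*(1)$. On the ball of radius $\eta^4$, the second derivative of $\Psi$ is $O^*(\eta^{-3})$.

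It follows that $y\mapsto y-(\Psi(My)-q)$ is a contraction of the ball of radius $\eta^{9/2}$ into itself. Its fixed point gives an exact quadrature, with positive weights and with nodes in $\Omega$. This proves (Y).

*No small cover gives (N).* Let $\mu$ be an $\varepsilon_0$-accurate quadrature on $\mathbf R^d$, and let $\nu$ be the model measure of Lemma 2(b). Since $\hat{\mathbf v}\in\Pi_m$ is nonnegative, $\mu(\hat{\mathbf v})\le2q(\hat{\mathbf v})=O^*(W)$. With (3) and (4), this gives

$$|\nu(f)-b(f)|\le\varepsilon_0\,\nu_V(|f|)+o(1)\|f\|\tag{5}$$

for every $f$ supported on $\Delta'$.

First place $g\in U$ in a single switch $B$. Its exponents are interior to $B$, so it vanishes on every other box. It is singular on $H$, so the heavy atoms contribute nothing to $b$ and $O^*(1/W)\|g\|$ to $\nu_V(|g|)$. Writing $\nu_B$ for the part of $\nu$ in $B$, we obtain from (5)

$$|\nu_B(g)-\beta(g)|\le\varepsilon_0\,\beta'(|g|)+o(1)\|g\|.$$

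Let $\theta=1/(2R)$, and take $\varepsilon_0$ so small that Lemma 1(d) applies. Call a switch *sparse* if $\nu_B$ has fewer than $h$ atoms. Every sparse switch then satisfies

$$\nu_B(F^2)\ge\beta(F^2)-\frac1{2R}.\tag{6}$$

We claim that in each plane that is used, the vertices that own no sparse switch form a cover. If not, there is an edge $e$ all of whose vertices own a sparse switch. Choose one such switch for each $v\in e$, and take $f$ from Lemma 3(b). Then

$$b(f)=|e|\,\beta(F^2)-1.$$

Since $f$ is nonnegative, (3) gives $\nu_V(|f|)=\nu_V(f)=b(f)+o(1)$, and (6) gives

$$\nu(f)\ge|e|\,\beta(F^2)-\tfrac12=b(f)+\tfrac12.$$

This contradicts (5) if $\varepsilon_0R\,\beta(F^2)<1/4$, which we may assume. The claim follows.

Now suppose that every cover has at least $(1-\kappa)s$ vertices. Then a fraction at least $1-\kappa-o(1)$ of the big boxes contain at least $h$ atoms of $\nu$. The number of nodes of $\mu$ is therefore at least

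$$(1-\kappa-o(1))\frac{h\,n}{\Lambda^d}\ge\big(1-d2^{-d}-O(1/k)-\kappa-o(1)\big)n\ge(1-d2^{-d}-\gamma)n.$$

This proves (N). □

## References

1. E. Arbarello, M. Cornalba, P. Griffiths, and J. Harris. *Geometry of Algebraic Curves, Volume I*. Springer, New York, 1985.
2. S. Bereg and M. Haghpanah. Computing the Carathéodory number of a point. In *Proceedings of the Canadian Conference on Computational Geometry*, 2020.
3. A. Caprara, F. Furini, C. Gentile, L. Liberti, and A. Lodi. Hardness of some optimization problems over correlation polyhedra. arXiv:2605.02896, 2026.
4. P. di Dio and M. Kummer. The multidimensional truncated moment problem: Carathéodory numbers from Hilbert functions. *Mathematische Annalen*, 380:267–291, 2021.
5. I. Dinur, V. Guruswami, S. Khot, and O. Regev. A new multilayered PCP and the hardness of hypergraph vertex cover. *SIAM Journal on Computing*, 34(5):1129–1146, 2005.
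6. G. Golub and J. Welsch. Calculation of Gauss quadrature rules. *Mathematics of Computation*, 23(106):221–230, 1969.
7. P. Griffiths and J. Harris. *Principles of Algebraic Geometry*. Wiley, New York, 1978.
8. M. Hochster. Rings of invariants of tori, Cohen–Macaulay rings generated by monomials, and polytopes. *Annals of Mathematics*, 96:318–337, 1972.
9. A. Laface and E. Postinghel. Secant varieties of Segre–Veronese embeddings of $(\mathbb P^1)^r$. *Mathematische Annalen*, 356:1455–1470, 2013.
10. W. McColl. Planar crossovers. *IEEE Transactions on Computers*, C-30(3):223–225, 1981.
11. B. Natarajan. Sparse approximate solutions to linear systems. *SIAM Journal on Computing*, 24(2):227–234, 1995.
12. C. Riener and M. Schweighofer. Optimization approaches to quadrature: New characterizations of Gaussian quadrature on the line and quadrature with few nodes on plane algebraic curves, on the plane and in higher dimensions. *Journal of Complexity*, 45:22–54, 2018.
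13. E. Ryu and S. Boyd. Extensions of Gauss quadrature via linear programming. *Foundations of Computational Mathematics*, 15:953–971, 2015.
14. A. Schrijver. *Theory of Linear and Integer Programming*. Wiley, Chichester, 1986.
15. Y. Shitov. How hard is the tensor rank? arXiv:1611.01559, 2016.
16. A. Stroud. Quadrature methods for functions of more than one variable. *Annals of the New York Academy of Sciences*, 86(3):776–791, 1960.
17. V. Tchakaloff. Formules de cubatures mécaniques à coefficients non négatifs. *Bulletin des Sciences Mathématiques*, 81:123–134, 1957.
18. O. Viro. Patchworking real algebraic varieties. arXiv:math/0611382, 2006.
19. H. Xiao and Z. Gimbutas. A numerical algorithm for the construction of efficient quadrature rules in two and higher dimensions. *Computers and Mathematics with Applications*, 59(2):663–676, 2010.
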